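# On Selection Bias, the Bootstrap, and Doing Worse Than Nothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simon and Simon (2013) showed that subtracting the selection bias of each rank always improves on the naive estimates of many means, and they proposed estimating these biases by a bootstrap. We ask whether the improvement survives the bootstrap. It does not. In large problems with additive noise, the worst-case risk of their estimator is exactly $3/2+\sqrt2$ times the naive risk, and that of their second-order estimator is almost nine times the naive risk. Finely rounded Gaussian noise approaches both bounds. We then show how to use the same resamples safely. For every mean vector and every noise law with finite variance, the resulting estimator has, with high probability, no more loss than the naive one. It attains the oracle loss under every prior, provided the characteristic function of the noise does not vanish on an interval.

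## 1 Introduction

When many effects are estimated at once, the largest estimates tend to be too large and the smallest too small. Simon and Simon (2013) measure this by the expected error $\beta_k$ at rank $k$. An oracle who subtracts these biases lowers the total squared error risk by exactly $\sum_k\beta_k^2$. Their practical proposal replaces $\beta_k$ by a parametric bootstrap estimate, and Tan, Simon and Witten (2014) develop it for dependent data. Both papers prove risk results for the oracle and assess the bootstrap by simulation.

The attraction of the proposal is that it requires only the ability to simulate the noise. For Gaussian noise there are very efficient empirical Bayes alternatives (Jiang and Zhang, 2009; Efron, 2011). For other noise one can estimate the prior (Robbins, 1964), or derive a Stein or Tweedie identity for the law at hand (Averkamp and Houdré, 2006; Raphan and Simoncelli, 2011; Torres, 2026). Vashistha, Sarkar and Farahi (2026) give a simulation-based deconvolution method, with rates governed by the decay of the characteristic function. We know of no method that approaches the oracle and also carries a finite-sample guarantee against the naive estimate for all means and all noise laws.

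In this paper we first determine how badly the bootstrap can fail. We then give a method with both properties. The bootstrap bias estimate turns out to be a blurred measurement of the errors in the data, and the resamples themselves reveal the blur.

Two ingredients are borrowed. The symmetry between real and simulated noise underlies the Noisier2Noise method of Moran et al. (2020). The deblurring iteration is that of Landweber (1951), with the usual discrepancy stopping rule (Engl, Hanke and Neubauer, 1996).

## 2 Selection Bias and Its Estimate

We observe $z=\mu+\xi\in\mathbb R^p$. The $\xi_i$ are independent draws from a known law with mean 0, variance 1 and characteristic function $\phi$. The naive estimate $z$ has risk $p$. Let $i(k)$ be the index of the $k$-th smallest observation, with ties broken at random, and put
$$\beta(\mu)_k=\mathrm E\,[z_{(k)}-\mu_{i(k)}].$$

A resample is $z^*=z+\xi^*$, where $\xi^*$ is an independent copy of $\xi$. We write $\mathrm E^*$ for expectation over the resampling alone, and $\Pi$ for the permutation matrix that sorts $z^*$. The first-order and second-order estimates of the bias are
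$$\hat\beta=\beta(z)=\mathrm E^*[\Pi\xi^*],\qquad \hat\beta^{(2)}=2\beta(z)-\mathrm E^*\beta(z^*).$$
The corresponding estimate of $\mu_{i(k)}$ subtracts the $k$-th entry from $z_{(k)}$.

Simon and Simon smooth these vectors in their experiments. We smooth by dividing the ranks into consecutive blocks, each of length between $\ell$ and $2\ell$. Let $H$ be the orthogonal projection that averages within blocks.

### 2.1 The Risk in Large Problems

Suppose the $\mu_i$ are drawn independently from an arbitrary law $G$. Let $\mu_0\sim G$, let $X_1,X_2,X_3$ be independent noise variables, and set
$$S_j=X_1+\dots+X_j,\qquad Z_j=\mu_0+S_j,\qquad b_j(t)=\mathrm E\,[X_1\mid Z_j=Q_j(t)].$$
Here $Q_j$ is the quantile function of the law $F_j$ of $Z_j$. Norms of the $b_j$ are taken in $L^2(0,1)$.

**Proposition 2.1.** *As $p\to\infty$, the risks per feature of the oracle, first-order and second-order estimators converge to*
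$$R_*=1-\|b_1\|^2,\qquad \rho_1=R_*+\|b_1-b_2\|^2,\qquad \rho_2=R_*+\|b_1-2b_2+b_3\|^2 .$$
*Smoothing with $\ell=o(p)$ does not change these limits.*

The oracle limit $R_*$ is the Bayes risk under $G$. All omitted proofs are in the appendix.

### 2.2 Doing Worse Than Nothing

**Theorem 2.2.** *For every noise law and every $G$,*
$$\tfrac32-\sqrt2\ \le\ \rho_1\ \le\ \tfrac32+\sqrt2,\qquad \rho_2\le\Big(1+\sqrt2+\tfrac1{\sqrt3}\Big)^2 .$$
*The lower bound is attained by Gaussian noise with all means equal. Both upper bounds are approached along one sequence of problems, in which $R_*=0$ and the noise is a rounded, clipped Gaussian converging to $N(0,1)$.*

The failure comes from the way ranks are matched. The features that hold rank $k$ in a resample can be quite unlike the feature that holds it in the data. In the extremal problems their errors have the opposite sign.

These problems are contrived, but failure also occurs for familiar noise laws.

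**Theorem 2.3.** *If $|1-\phi(\omega)|>1$ for some $\omega$, then $\rho_1>1$ and $\rho_2>1$ for some $G$ with a bounded, compactly supported density.*

The condition holds whenever $\phi$ takes a negative value. This covers uniform noise and every centered gamma or chi-squared law, since for the latter $\phi$ has no zeros and has unbounded argument. It is also the condition under which the deconvolution iteration of van Cittert (1931) is unstable.

Exactly Gaussian noise does not satisfy the condition, but domination still fails for fixed means. When $p=2$, the estimate $z$ is admissible (Stein, 1956). By strict convexity, the unsmoothed first-order estimator therefore has risk above 2 at some $\mu$. Now take $p/2$ translates of that pair. As they separate, their ranks cease to interleave and the risks add. So the maximum risk is at least $(1+c)p$ for every even $p$, with $c>0$ fixed.

### 2.3 What the Bootstrap Estimates

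The resamples contain more than $\hat\beta$. Let
$$P=\mathrm E^*\,\Pi ,$$
so that $P_{ki}$ is the bootstrap probability that feature $i$ receives rank $k$.

**Lemma 2.4.** *For every $\mu\in\mathbb R^p$,*
$$H\hat\beta=HP\xi+e,\qquad\text{where}\quad \mathrm E\|e\|^2\le 2p/\ell .$$

*Proof.* Put $\eta=\xi^*-\xi$, so that $e=\mathrm E^*[H\Pi\eta]$. Exchanging $\xi_i$ with $\xi_i^*$ preserves the joint law and leaves $z^*$, hence $\Pi$, unchanged. It reverses the sign of $\eta_i$ and of no other coordinate. The off-diagonal terms of $\eta^\top\Pi^\top H\Pi\eta$ therefore have mean zero. Since $H_{kk}\le1/\ell$, Jensen's inequality gives $\mathrm E\|e\|^2\le\mathrm E\|\eta\|^2/\ell=2p/\ell$. ∎

Thus we observe the realized errors $\xi$ through the known matrix $HP$. The measurement error is small compared with $\mathrm E\|\xi\|^2=p$, whatever the means and the noise law.

### 2.4 Charging the Bias to Features

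The lemma suggests the following procedure. Choose $\alpha\in(0,1)$ and put $\tau=\sqrt{2p/(\ell\alpha)}$.

1. Compute $\hat\beta$ and $P$ from the same resamples, and set $x_0=0$.
2. For $m=0,1,\dots$, set
$$r_m=H(\hat\beta-Px_m),\qquad x_{m+1}=x_m+P^\top r_m,\qquad \hat\mu^m=z-x_m .$$
3. Let $\hat m$ be the first $m$ with $\|r_m\|\le2\tau$ or $m=p$. Report $\hat\mu^{\hat m}$.

The first iterate is $z-P^\top H\hat\beta$. It charges each feature the average bias of the ranks that it visits under resampling. Later iterates need no further simulation.

**Theorem 2.5.** *The following hold for every noise law and every $\mu\in\mathbb R^p$.*

*(a) With probability at least $1-\alpha$, for all $m<\hat m$,*
$$\|\hat\mu^{m+1}-\mu\|^2\le\|\hat\mu^{m}-\mu\|^2-\|r_m\|\big(\|r_m\|-2\tau\big).$$
*On this event every step taken lowers the loss, and $\|\hat\mu^{\hat m}-\mu\|\le\|z-\mu\|$.*

*(b) For each fixed $m\ge1$,*
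$$\mathrm E\|\hat\mu^m-\mu\|^2\le \mathrm E\min_{v\in\mathbb R^p}\Big\{\|z-P^\top Hv-\mu\|^2+\frac{\|v\|^2}{m}\Big\}+\frac{2mp}{\ell}.$$

*(c) Take $\ell=\lceil p^{1/2}\rceil$ and $m=\lceil p^{1/4}\rceil$. Let $g:\mathbb R\to\mathbb R$ have supremum norm and total variation at most $D$, and put $\bar g_i=\mathrm E^*g(z_i^*)$. Then, for an absolute constant $C$,*
$$\tfrac1p\mathrm E\|\hat\mu^m-\mu\|^2\le\tfrac1p\mathrm E\|z-\bar g-\mu\|^2+C(1+D^2)\,p^{-1/4}.$$

Since $r_0=H\hat\beta$, part (a) recovers a version of the oracle identity. Up to the allowance $2\tau\|r_0\|$, the first step lowers the realized loss by at least the sum of the squared *estimated* biases. Taking $v=0$ in (b) bounds the maximum risk by $p+2mp/\ell$.

### 2.5 Empirical Bayes

We return to means drawn from $G$. Let $h_*(Z_1)=\mathrm E[X_1\mid Z_1]$ be the Bayes correction. Define $K:L^2(F_1)\to L^2(F_2)$ by $Kh=\mathrm E[h(Z_1)\mid Z_2]$. Its adjoint is $K^*g(x)=\mathrm E\,g(x+X_2)$.

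**Theorem 2.6.** *Let $\ell\to\infty$ and $\ell/p\to0$.*

*(a) For fixed $m$, the risk per feature of $\hat\mu^m$ converges to*
$$R_m=R_*+\|(I-K^*K)^mh_*\|^2 .$$
*For every noise law and every $G$, we have $1=R_0>R_1\ge R_2\ge\cdots$.*

*(b) We have $R_m\to R_*$ for every $G$ if and only if $\phi$ does not vanish on any interval.*

*(c) In that case, if $\alpha\to0$ and $\ell\alpha\to\infty$, then $\frac1p\|\hat\mu^{\hat m}-\mu\|^2\le R_*+o_P(1)$ for every $G$.*

The condition in (b) holds for all infinitely divisible laws and all laws with an exponential moment. In particular, it holds for every noise law named in Section 2.2.

### 2.6 Simple Example

In both extreme cases of Theorem 2.2, $Z_j$ determines $S_j$. Hence $h_*(Z_1)=X_1$, $Kh_*=S_2/2$ and $K^*Kh_*=h_*/2$, so $R_m=4^{-m}$. The table gives the limiting risks relative to the naive estimate.

| | first order | second order | $m=1$ | $m=2$ | $m=3$ | oracle |
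|---|---|---|---|---|---|---|
| Gaussian, equal means | 0.086 | 0.027 | 0.250 | 0.063 | 0.016 | 0 |
| extremal sequence | 2.914 | 8.949 | 0.250 | 0.063 | 0.016 | 0 |

For the first two entries, the finite-sample simulations of Simon and Simon gave 0.10 and 0.04. On this favorable problem a single step of our procedure shrinks less than their estimators do, and three steps overtake both.

## 3 Extensions to General Problems

Parts (a) and (b) of Theorem 2.5 use only Lemma 2.4 and $\|HP\|_{\rm op}\le1$. They therefore extend in three directions.

*Unequal noise laws.* Each feature may have its own law, with average variance 1, provided it is resampled from that law. The proof of the lemma is unchanged.

*Finitely many resamples.* The operator $\mathrm E^*$ may be an average over any finite number of resamples, since Jensen's inequality still applies.

*Correlated Gaussian noise.* If $\xi\sim N(0,\Sigma)$, then $\eta$ is independent of $z^*$. Hence
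$$\mathrm E\|e\|^2\le2\,\mathrm E\operatorname{tr}(\Pi^\top H\Pi\,\Sigma)\le2\|\Sigma\|_{\rm op}\,p/\ell .$$
Both parts hold once $\tau^2$ and the last term in (b) are multiplied by $\|\Sigma\|_{\rm op}$.

## 4 Discussion

The oracle's advantage over the naive estimate does not pass to its bootstrap version, which can nearly triple the risk. Recording which features visit which ranks restores the advantage with high probability, and lets a single layer of resamples reach the oracle.

Our guarantees concern additive noise of known law, and we have run no simulations. For Gaussian noise with bounded means, likelihood methods have much faster rates than the distribution-free rate in Theorem 2.5(c). We have also not settled whether $\rho_1<1$ for every fixed $G$ when the noise is exactly Gaussian. Theorem 2.2 shows that such a result would not survive arbitrarily fine rounding and remote clipping of the noise.

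## 5 Appendix

Functions act on vectors coordinatewise. For random vectors $v$ indexed by rank and $c\in L^2(0,1)$, write $v\leadsto c$ if
$$\mathrm E\int_0^1\big(v_{\lceil pt\rceil}-c(t)\big)^2dt\to0 .$$
This convergence is preserved by conditional expectations. It is also preserved by $H$ when $\ell=o(p)$.

**Lemma 5.1.** *Let the $y_i$ be i.i.d. and independent of $\xi$. Put $w=y+\xi$, let $\Pi$ sort $w$, and let $F$ and $Q$ be the distribution and quantile functions of $w_1$.*

*(i) If $g\in L^2(F)$, then $\Pi g(w)\leadsto g\circ Q$.*

*(ii) If $a_i=a(y_i,\xi_i)$ is square integrable and $\bar a(w_i)=\mathrm E[a_i\mid w_i]$, then $\frac1p\mathrm E\|H\Pi(a-\bar a(w))\|^2\le \mathrm Ea_1^2/\ell$.*

*(iii) $\beta(y)\leadsto\mathrm E[\xi_1\mid w_1=Q(\cdot)]$.*

*Proof.* (i) For bounded continuous $g$, use the convergence of sample quantiles at continuity points of $Q$. The general case follows by approximation, because $\frac1p\mathrm E\|\Pi g(w)\|^2=\|g\circ Q\|^2$.

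(ii) Given $w$ and $\Pi$, the coordinates of $a-\bar a(w)$ are independent and centered, and $H_{kk}\le1/\ell$.

(iii) We have $\beta(y)=\mathrm E[\Pi\xi\mid y]$. For fixed $\ell$, parts (i) and (ii) put $H\beta(y)$ within mean squared distance $1/\ell+o(1)$ of the claimed limit. It remains to prove that $\frac1p\mathrm E\|(I-H)\beta(y)\|^2\to0$.

By $L^2$ approximation we may replace $\beta(y)$ by $\gamma=\mathrm E[\Pi a(\xi)\mid y]$, where $|a|\le C$ and $\Pi$ is unchanged. Then
$$\|(I-H)\gamma\|^2\le4C\ell\sum_k|\gamma_{k+1}-\gamma_k| .$$

Break ties with independent uniforms $U_i$, and set $V_i=(1-U_i)F(w_i-)+U_iF(w_i)$. The $V_i$ are i.i.d. uniform. Almost surely they give the same ranking and satisfy $Q(V_i)=w_i$. Put $\pi(t,y_j)=\Pr(V_j<t\mid y_j)$.

Given $(y,\xi_i,U_i)$, the rank of feature $i$ is one plus a sum of independent Bernoulli variables with parameters $\pi(V_i,y_j)$, $j\ne i$. Its mass function $q_i$ is therefore unimodal. Since $\gamma_k=\sum_i\mathrm E[a(\xi_i)q_i(k)\mid y]$, we obtain
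$$\tfrac1p\,\mathrm E\sum_k|\gamma_{k+1}-\gamma_k|\le2C\,\mathrm E\max_kq_1(k).$$
By the central limit theorem, the right side tends to zero if the variance of $q_1$ tends to infinity almost surely. By the law of large numbers, this happens whenever $V_1$ lies outside
$$T=\{t:\ \pi(t,y_1)\in\{0,1\}\text{ almost surely}\}.$$

Let $J(y_1)$ be the smallest closed interval supporting $V_1$ given $y_1$. It is nondegenerate, because $Q(V_1)=y_1+\xi_1$, and $0<\pi(\cdot,y_1)<1$ on its interior. Almost surely that interior misses a fixed countable dense subset of $T$, and hence misses $\overline T$. So $V_1$ lies in a component of $\mathbb R\setminus\overline T$ or is an endpoint of one. There are countably many such endpoints and $V_1$ is uniform. Thus $V_1\notin T$ almost surely. ∎

**Proof of Proposition 2.1.** Apply Lemma 5.1(iii) with $y=\mu$, $z$ and $z^*$, and use the exchangeability of the $X_j$. This gives
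$$\beta(\mu)\leadsto b_1,\qquad \hat\beta\leadsto b_2,\qquad\hat\beta^{(2)}\leadsto2b_2-b_3 .$$
A correction $v\leadsto c$ has the same limiting risk as the deterministic vector of averages of $c$ over the intervals $((k-1)/p,k/p]$. For that vector, condition on $z$ in the cross term and apply Lemma 5.1(i) to $h_*$. The limiting risk is
$$1-2\langle b_1,c\rangle+\|c\|^2=R_*+\|b_1-c\|^2.\tag{1}$$
Substituting the three limits completes the proof. ∎

**Proof of Theorem 2.2.** Since $\mathrm E[X_1\mid Z_j]=\mathrm E[S_j/j\mid Z_j]$, we have $\|b_j\|\le j^{-1/2}$. In particular, (1) lies between $(1-\|c\|)^2$ and $(1+\|c\|)^2$, and the stated bounds follow. For Gaussian noise and equal means, $b_j=\Phi^{-1}/\sqrt j$, which attains the lower bound. We now construct the extremal sequence.

*The noise.* Let $W\sim N(0,1)$. Let $X$ be the integer nearest to $NW$, clipped to $[-n,n]$ with $n=\lfloor N^{3/2}\rfloor$. Then $X$ is symmetric, $\sigma^2=\operatorname{var}X\sim N^2$, and $X/\sigma\to W$ in $L^2$ as $N\to\infty$. We work with noise $X$ and rescale the whole problem by $\sigma$ at the end.

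For small $\theta>0$ we have $\mathrm Ee^{-\theta X}<e^{\theta/2}$. At $\theta=2/\sigma^2$, for large $N$, we have $\mathrm Ee^{-\theta X}=\mathrm E\cosh\theta X\ge1+\theta>e^{\theta/2}$. So we may fix $\theta\in(0,2/\sigma^2)$ with
$$\mathrm Ee^{-\theta X}=e^{\theta/2}.\tag{2}$$
Note that $n\theta\to0$.

*The prior.* Let $Y$ take the values $0,-\frac12,-1,\dots$, with $\Pr(Y=y)=(1-e^{-\theta/2})e^{\theta y}$. Put $s(y)=(-1)^{2y}$, fix a strictly decreasing $\delta:\mathbb R\to(0,\frac14)$, and let
$$\mu_0=Y+s(Y)\delta(Y).$$
Call $C_j=Y+S_j$ the cluster of $Z_j$. Because $S_j$ is an integer, on the event $C_j=y$ we have
$$Z_j=y+s(y)\,\delta(y-S_j).$$
The clusters are therefore ordered by $y$, and within cluster $y$ the value $Z_j$ is strictly increasing in $s(y)S_j$. Hence $Z_j$ determines $S_j$. It follows that $\mathrm E[X_1\mid Z_j]=S_j/j$, that $\|b_j\|^2=\sigma^2/j$, and that $R_*=0$.

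*Matching the ranks.* For $j\le3$ and $y\le-3n$,
$$\Pr(C_j=y,\ S_j=a)=(1-e^{-\theta/2})\,e^{\theta(y-a)}\Pr(S_j=a).\tag{3}$$
By (2), $\Pr(C_j\le y)=e^{\theta(y+j/2)}$. So for $u\in\frac12\mathbb Z$ with $u\le-3n$, the quantile interval
$$I_u=(e^{\theta(u-1/2)},e^{\theta u}]$$
corresponds exactly to cluster $u-j/2$ of $Z_j$. Each added layer of noise shifts the ranks by one cluster, and so reverses the sign $s$.

By (3), the conditional law of $S_j$ in such a cluster has density $1+O(n\theta)$ with respect to its unconditional law. The conditional law of $s(y)S_j/\sigma$ thus converges to $N(0,j)$, together with its second moment. Its quantile function therefore converges in $L^2$. If $v\in(0,1)$ is the relative position of $t$ in $I_u$, we obtain
$$b_j(t)/\sigma=s(u)\,(-1)^j\,j^{-1/2}\,\Phi^{-1}(v)+o(1)\quad\text{in }L^2(dv),$$
uniformly in $u$.

The intervals $I_u$ cover $(0,e^{-3n\theta}]$, whose length tends to 1. They therefore account for all but $o(\sigma^2)$ of $\|b_j\|^2=\sigma^2/j$. After rescaling,
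$$\|b_1\|=1,\qquad\|b_2+b_1/\sqrt2\|\to0,\qquad\|b_3-b_1/\sqrt3\|\to0 .$$
Proposition 2.1 now shows that $\rho_1$ and $\rho_2$ converge to their upper bounds. ∎

**Proof of Theorem 2.3.** A component of the open set $\{\omega>0:|1-\phi(\omega)|>1\}$ has an endpoint where $|1-\phi|=1$. So $\phi$ is not constant on it, and we can choose $\omega$ in it with $\phi'(\omega)\ne0$. Put
$$\varphi=\mathrm Ee^{-i\omega X_1},\qquad\psi=\mathrm E[X_1e^{-i\omega X_1}].\tag{4}$$
Then $|1-\varphi|>1$ and $\psi\ne0$.

Let $G$ have density $(1+\varepsilon\cos\omega x)/L$ on $[0,L]$, where $0<\varepsilon<\frac12$ and $L$ is a multiple of $2\pi/\omega$. Its distribution function, multiplied by $L$, differs from $x+(\varepsilon/\omega)\sin\omega x$ by at most twice the distance from $x$ to $[0,L]$. Let $f_j$ be the density of $Z_j$. As $L\to\infty$, uniformly for $x\in[\sqrt L,L-\sqrt L]$,
$$\begin{aligned}
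LF_j(x)&=x+(\varepsilon/\omega)\operatorname{Im}(\varphi^je^{i\omega x})+o(1),\\
Lf_j(x)&=1+\varepsilon\operatorname{Re}(\varphi^je^{i\omega x})+o(1),\\
Lf_j(x)\,\mathrm E[X_1\mid Z_j=x]&=\varepsilon\operatorname{Re}(\psi\varphi^{j-1}e^{i\omega x})+o(1).
\end{aligned}$$
For $2L^{-1/2}\le t\le1-2L^{-1/2}$, it follows that $Q_j(t)=Lt+O(\varepsilon)+o(1)$ and
$$b_j(t)=\varepsilon\operatorname{Re}(\psi\varphi^{j-1}e^{i\omega Lt})+O(\varepsilon^2)+o(1).$$
The remaining $t$ contribute $o(1)$ to the norms. Indeed, the $b_j$ are conditional expectations of $X_1$, so their squares are uniformly integrable. Hence, for $k=1,2$,
$$\rho_k-1=\tfrac12\varepsilon^2|\psi|^2\big(|1-\varphi|^{2k}-1\big)+O(\varepsilon^3)+o(1).$$
Take $\varepsilon$ small and then $L$ large. ∎

**Proof of Theorem 2.5.** Put $A=HP$ and $u_m=\hat\mu^m-\mu=\xi-x_m$. As $P$ is an average of permutation matrices, $\|A\|_{\rm op}\le1$. By Lemma 2.4,
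$$r_m=Au_m+e,\qquad u_{m+1}=u_m-A^\top r_m .$$

(a) We have
$$\|u_{m+1}\|^2\le\|u_m\|^2-2\langle Au_m,r_m\rangle+\|r_m\|^2=\|u_m\|^2-\|r_m\|^2+2\langle e,r_m\rangle .$$
By Markov's inequality, $\|e\|\le\tau$ with probability at least $1-\alpha$.

(b) Consider a singular value $\sqrt s$ of $A$. Let $a$ be the coordinate of $\xi$ along its right singular vector, and $c$ the coordinate of $e$ along its left singular vector. With $q=(1-s)^m$ and $s>0$, the corresponding coordinate of $u_m$ is $qa-(1-q)c/\sqrt s$. By Cauchy–Schwarz, its square is at most
$$\Big(q^2(1+ms)+\frac{(1-q)^2}{ms}\Big)\Big(\frac{a^2}{1+ms}+mc^2\Big)\le\frac{a^2}{1+ms}+mc^2 .$$
Here we used $q(1+ms)\le1$ and $1-q\le ms$. The final bound is also valid when $s=0$. Summing over coordinates,
$$\|u_m\|^2\le\xi^\top(I+mA^\top A)^{-1}\xi+m\|e\|^2 .$$
The first term equals $\min_v\{\|\xi-A^\top v\|^2+\|v\|^2/m\}$. Take expectations.

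(c) First let $g$ be the indicator of an upper half-line. Then $\Pi g(z^*)$ is the indicator of the top $N$ ranks, where $N$ is a sum of independent Bernoulli variables. Let $v$ be the indicator of the top $n$ ranks, with $n$ the block boundary nearest to $\mathrm EN$. Then
$$\mathrm E\|\Pi g(z^*)-v\|^2=\mathrm E|N-n|\le\ell+\sqrt p/2\le3\sqrt p .$$
A general $g$ is a constant plus a signed mixture of such indicators, of total mass at most $D$. Minkowski's inequality gives a deterministic $v=Hv$ with $|v_k|\le2D$ and
$$\mathrm E\|P^\top v-\bar g\|^2\le\mathrm E\|v-\Pi g(z^*)\|^2\le3D^2\sqrt p .$$
Use this $v$ in (b). Expand the square and bound the cross term by Cauchy–Schwarz, using $\mathrm E\|\xi-\bar g\|^2\le(1+D)^2p$. Every remainder is at most a constant times $(1+D^2)p^{3/4}$. ∎

**Proof of Theorem 2.6.** (a) Define $h_0=0$, $g_m=K(h_*-h_m)$ and $h_{m+1}=h_m+K^*g_m$. We show by induction that $\frac1p\mathrm E\|x_m-h_m(z)\|^2\to0$.

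By exchangeability, $\mathrm E[X_2\mid Z_2]=\mathrm E[X_1\mid Z_2]=Kh_*$. Hence $\mathrm E[X_2-h_m(Z_1)\mid Z_2]=g_m(Z_2)$. Now $r_m=\mathrm E^*[H\Pi(\xi^*-x_m)]$. The induction hypothesis and Lemma 5.1(i) and (ii), with $y=z$, give
$$r_m\leadsto g_m\circ Q_2 .\tag{5}$$
The vector $\Pi g_m(z^*)$ has the same limit, so $\frac1p\mathrm E\|\Pi^\top r_m-g_m(z^*)\|^2\to0$. Applying $\mathrm E^*$ gives $\frac1p\mathrm E\|P^\top r_m-K^*g_m(z)\|^2\to0$, which completes the induction.

The loss per feature therefore converges in $L^1$ to
$$\mathrm E(X_1-h_m(Z_1))^2=R_*+\|h_*-h_m\|^2=R_m .$$
Since $\|K\|\le1$, we have $R_{m+1}\le R_m-\|g_m\|^2$. Finally $g_0\ne0$, because
$$\mathrm E[X_1e^{i\omega Z_2}]=-i\phi'(\omega)\phi(\omega)\,\mathrm Ee^{i\omega\mu_0}$$
is nonzero for small $\omega\ne0$.

(b) By the spectral theorem, $(I-K^*K)^m$ converges strongly to the projection onto $\ker K$. Moreover, $Kh=0$ if and only if
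$$\phi(\omega)\,\mathrm E[h(Z_1)e^{i\omega Z_1}]=0\quad\text{for all }\omega.\tag{6}$$
If $\{\phi\ne0\}$ is dense, continuity and Fourier uniqueness force $h=0$. Thus $R_m\to R_*$.

Conversely, suppose $\phi$ vanishes near $\omega_0>0$. Choose an integer $n$ so large that $\phi$ and $\phi'$ are nonzero at $\omega=\omega_0/n$, and define $\varphi$ and $\psi$ by (4). Let $G$ have density proportional to
$$k_L(x)=\frac{2+\cos\omega x}{1+x^2/L^2},\qquad L\ge1 .$$
Uniformly in $L$, we have $\mathrm Ek_L(x-X_1)\ge c/(1+x^2)$, and hence $|h_*(x)|\le C(1+x^2)$. As $L\to\infty$, $h_*$ converges pointwise to
$$h_\infty(x)=\frac{\psi\zeta^2+\bar\psi}{\varphi\zeta^2+4\zeta+\bar\varphi},\qquad\zeta=e^{i\omega x}.$$
The zeros of the numerator lie on the unit circle. The denominator has one simple zero inside the circle and one outside. By partial fractions, the Fourier coefficient of $h_\infty$ at $\zeta^n$ is nonzero.

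Take a Schwartz function $u$ whose Fourier transform equals 1 at $\omega_0$ and is supported in a small neighborhood of $\omega_0$. Choose the neighborhood so that $\phi=0$ on it and it contains no other multiple of $\omega$. With $f_1$ the density of $Z_1$, the function $u/f_1$ lies in $L^2(F_1)$. By (6), its real and imaginary parts lie in $\ker K$. By dominated convergence,
$$\int(u/f_1)\,h_*\,dF_1=\int u\,h_*\,dx\to\int u\,h_\infty\,dx\ne0 .$$
For large $L$, then, $h_*$ is not orthogonal to $\ker K$, and $\lim_mR_m>R_*$.

(c) Given $\varepsilon>0$, let $m$ be the first index with $R_m\le R_*+\varepsilon$. For $j<m$ we have $h_j\ne h_*$, so $g_j\ne0$ by the injectivity of $K$. Since $\tau^2/p\to0$, (5) shows that $\hat m\ge m$ with probability tending to one. By Theorem 2.5(a), with probability tending to one the loss per feature at $\hat m$ is at most that at $m$. The latter is $R_m+o_P(1)$. ∎

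## References

R. Averkamp and C. Houdré (2006). Stein estimation for infinitely divisible laws. *ESAIM: Probability and Statistics* 10; arXiv:math/0412345.

B. Efron (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association* 106, 1602–1614.

H. W. Engl, M. Hanke and A. Neubauer (1996). *Regularization of Inverse Problems*. Kluwer.

W. Jiang and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics* 37, 1647–1684.

L. Landweber (1951). An iteration formula for Fredholm integral equations of the first kind. *American Journal of Mathematics* 73, 615–624.

N. Moran, D. Schmidt, Y. Zhong and P. Coady (2020). Noisier2Noise: learning to denoise from unpaired noisy data. *Proceedings of CVPR*.

M. Raphan and E. P. Simoncelli (2011). Least squares estimation without priors or supervision. *Neural Computation* 23, 374–420.

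H. Robbins (1964). The empirical Bayes approach to statistical decision problems. *Annals of Mathematical Statistics* 35, 1–20.

N. Simon and R. Simon (2013). On estimating many means, selection bias, and the bootstrap. arXiv:1311.3709.

C. Stein (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proceedings of the Third Berkeley Symposium* 1, 197–206.

K. M. Tan, N. Simon and D. Witten (2014). Selection bias correction and effect size estimation under dependence. arXiv:1405.4251.

S. Torres (2026). Tweedie calculus. arXiv:2604.14486.

P. H. van Cittert (1931). Zum Einfluß der Spaltbreite auf die Intensitätsverteilung in Spektrallinien II. *Zeitschrift für Physik* 69, 298–308.

R. Vashistha, A. Sarkar and A. Farahi (2026). Nonparametric deconvolution and denoising using simulation based inference. arXiv:2606.21907.
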